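# COMPLETENESS OF CAUSAL IMITATION VIA INVERSE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An imitator that knows something about the reward may hope to do more than copy its demonstrator. Under unobserved confounding, causal inverse reinforcement learning (IRL) pursues this goal by optimizing over identifiable policy scopes (Ruan, Zhang, Di, Bareinboim, 2023). We determine exactly which performance benchmarks this method, or any other, can be guaranteed to meet. A benchmark is the best policy with prescribed inputs. It may read latent variables and may forget its past, while the imitator has perfect recall. We give a polynomial-time graphical criterion that covers every causal diagram, every benchmark and every collection of additional experiments. If the criterion holds, causal IRL on one explicitly constructed scope meets the benchmark. If it fails, there are instances where the benchmark earns nearly 1 and every algorithm earns nearly 0, even with positive distributions and a known reward function. We then characterize the diagrams in which an imitating policy can be found whenever one exists. Either the sequential π-backdoor holds, or one particular scope is identifiable.

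## 1 INTRODUCTION

Imitation learning replaces a hand-written reward by demonstrations. Behavioral cloning (BC) reproduces the expert's decision rules. IRL searches for a policy that compares well with the expert under every plausible reward, and so can improve on a poor expert (Syed & Schapire, 2008). Both can fail when the expert acts on information missing from the data.

For BC, the role of such unobserved confounders is understood. The expert can be matched in every model of a causal diagram exactly when the sequential π-backdoor holds (Zhang et al., 2020; Kumor et al., 2021). For IRL, Ruan et al. (2023) reduce the imitation game to a standard one on any policy scope whose effects are identifiable. That condition is sufficient. It leaves open whether a method that bounds or bypasses non-identifiable effects could guarantee more.

As an illustration, let a driver choose a lane $X_1$, obtain a reading $W$ of the distance $Z$ to the next car, and choose an acceleration $X_2$ that sets the speed $S$. With reward $Y$, the diagram is
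$$X_1\to W\leftarrow Z\to Y,\qquad W\to X_2\to S\to Y,\qquad X_1\leftrightarrow W,\qquad X_2\leftrightarrow Y. \tag{1}$$
We would like to drive as well as the best controller that reads $W$. No π-backdoor exists, and the values of these controllers are not identifiable. Still, if $Z$ is recorded and available, we can learn a policy at least as good as all of them. If $Z$ is latent, the best controller may earn almost 1 while every learning algorithm earns almost 0, although the imitator could execute that controller.

We ask which levels of performance a causal diagram allows an imitator to guarantee. Our contributions are as follows. (1) We give a necessary and sufficient criterion for meeting an arbitrary benchmark, and prove that the worst-case gap is always 0 or 1 (Thm. 1). (2) We deduce that causal IRL is complete: it meets every benchmark that any algorithm can be guaranteed to meet. (3) We characterize, with and without reward knowledge, the diagrams in which imitation can be achieved whenever it is possible (Thm. 3). Proofs are in Appendix A, and Appendix B discusses earlier work.

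### 1.1 PRELIMINARIES

A causal diagram $\mathcal G$ is a directed acyclic graph on observed nodes $O$, latent nodes $L$ and a reward $Y$. Confounders are drawn as latent nodes. We fix a topological order $\prec$ with $Y$ last, and put $O^+=O\cup\{Y\}$. Parents are denoted by $pa$. The sets $Pa$ and $An$ of parents and ancestors include their argument, and we call $Pa(V)$ the *family* of $V$.

A structural causal model (SCM) $M$ gives each node a finite domain and a mechanism, which is a function of its parents and of independent private noise. We take $Y\in\{0,1\}$, which loses nothing for rewards in $[0,1]$.

The actions are observed nodes $X_1\prec\dots\prec X_n$, and their mechanisms are the expert's rules. All other nodes are *chance nodes*. At $X_i$ the imitator sees a set $PA_i^*\subseteq O$ of earlier nodes. It has *perfect recall*: $PA_i^*\cup\{X_i\}\subseteq PA_{i+1}^*$. A *scope* is a list $\mathcal S=\{\langle X_i,Z_i\rangle\}_{i=1}^n$ with $Z_i\subseteq PA_i^*$, and a policy $\pi\sim\mathcal S$ is a list of rules $\pi_i(x_i\mid z_i)$. The *full scope* $\mathcal S^*$ has $Z_i=PA_i^*$. A *mixed policy* is a randomly chosen policy of $\mathcal S^*$.

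Let $\mathcal G^{(i)}$ be $\mathcal G$ with the parents of $X_j$ replaced by $Z_j$ for all $j>i$. A scope is *π-backdoor admissible* if, for each $i$, either $X_i\notin An(Y)$ in $\mathcal G^{(i)}$, or $Z_i$ d-separates $X_i$ from $Y$ in $\mathcal G^{(i)}$ once the arrows out of $X_i$ are deleted (Kumor et al., 2021).

The *projection* of $\mathcal G$ onto $O^+$ has an arrow $U\to V$ when a directed path with latent interior joins them. It has $U\leftrightarrow V$ when some latent node has such paths to both. For $A\subseteq O^+$, a *sink* of $A$ is a member with no child in $A$ in the projection. The *c-components* of $A$ are its components under $\leftrightarrow$. Put $Q[A]=P(a\mid \mathrm{do}(o^+\setminus a))$. We use two facts (Tian, 2002, Lemmas 10 and 11).

- If $V$ is a sink of $A$, then $Q[A\setminus\{V\}]=\sum_v Q[A]$.
- $Q[A]$ is the product of $Q[C]$ over the c-components $C$ of $A$. If $P(O)$ is positive, each $Q[C]$ is computable from $Q[A]$.

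A nonempty $\leftrightarrow$-connected set $C$ is *derivable from* $A$ if it can be reached from $A$ by repeatedly deleting a sink or passing to a c-component.

## 2 CAUSAL IRL AGAINST AN ARBITRARY BENCHMARK

**Definition 1.** A *benchmark* is a list $\mathcal B=\{\langle X_i,B_i\rangle\}_{i=1}^n$, where $B_i$ is any set of nodes preceding $X_i$. Its value in $M$ is $v_M(\mathcal B)=\max_{\sigma\sim\mathcal B}\mathbb E_M[Y\mid \mathrm{do}(\sigma)]$.

The sets $B_i$ need not be observed or nested. The *expert's benchmark* $\mathcal B_E$ has $B_i=pa(X_i)$, and measures the best the expert could have done. Memoryless controllers, teams of agents and teachers with privileged sensors are other examples.

Ruan et al. (2023) express reward knowledge as a class of candidate regressions of $Y$ on observed variables. We first treat the case where $\mathbb E[Y\mid o]$ is known, and return to general classes in Sec. 2.2. We also allow experiments. Fix a collection $\mathbb W$ of subsets of $O$ with $\emptyset\in\mathbb W$. The *data* of $M$ are
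$$\mathsf P=\big(Q_M[O^+\setminus W]\big)_{W\in\mathbb W}.$$
For $\mathbb W=\{\emptyset\}$, this is $P(O)$ together with $\mathbb E[Y\mid o]$. Throughout, we consider data with $P(O)$ positive. Let $\mathscr M(\mathsf P)$ be the set of SCMs on $\mathcal G$ with data $\mathsf P$. A scope is *identifiable* if the data always determine the value of each of its policies.

The worst-case gap of a benchmark is
$$\nu(\mathcal B)=\sup_{\mathsf P}\ \inf_{\pi}\ \sup_{M\in\mathscr M(\mathsf P)}\Big(v_M(\mathcal B)-\mathbb E_M[Y\mid \mathrm{do}(\pi)]\Big). \tag{2}$$
Here $\mathsf P$ ranges over data on all finite domains, and $\pi$ ranges over all mixed policies, identifiable or not.

### 2.1 The Closure Criterion

For $0\le i\le n$, let $\mathcal G_i$ be $\mathcal G$ modified so that $X_j$ has parents $B_j$ for $j\le i$ and no parents for $j>i$. Let $H_i$ be the set of chance nodes outside $PA_i^*$. These are hidden from the imitator up to and including step $i$.

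Alg. 1 works backward in time. It collects a set $N$ of chance nodes whose mechanisms are tied to the reward through hidden variables.

**Algorithm 1:** CLOSE$(\mathcal G,\mathcal B)$

1. Set $N=\{Y\}$.
2. For $i=n,\dots,1$, perform *stage* $i$:
   - While some $V\in An(N)_{\mathcal G_i}\setminus N$ has $Pa(V)_{\mathcal G_i}\cap Pa(N)\cap H_i\neq\emptyset$: return FAIL if $V$ is an action, and otherwise add $V$ to $N$.
   - Set $Z_i=Pa(N)\cap PA_i^*$.
3. Return the scope $\{\langle X_i,Z_i\rangle\}_{i=1}^n$, called the *closure* of $\mathcal B$, and the set $D$ of chance nodes in $An(N)_{\mathcal G_0}\cap O^+$.

**Lemma 1.** *If CLOSE returns a scope $\mathcal S$, then $\mathcal S$ is π-backdoor admissible in $\mathcal G_n$. For every $M$ and $\sigma\sim\mathcal B$, some $\pi\sim\mathcal S$ has the same value as $\sigma$. This $\pi$ does not depend on the reward mechanism.*

**Definition 2.** $\mathcal B$ satisfies the *closure criterion* if CLOSE does not fail and every c-component of $D$ is derivable from $O^+\setminus W$ for some $W\in\mathbb W$.

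**Theorem 1.** *The closure criterion is decidable in polynomial time, and the following dichotomy holds.*

*(a) If $\mathcal B$ satisfies the criterion, its closure is identifiable. The best policy of the closure earns at least $v_M(\mathcal B)$ in every $M\in\mathscr M(\mathsf P)$. Hence $\nu(\mathcal B)=0$.*

*(b) Otherwise, for every $\varepsilon>0$ there are SCMs $M_1,\dots,M_b$ with the same data, the same reward mechanism and positive $P(O)$, such that*
$$v_{M_k}(\mathcal B)\ge1-\varepsilon\ \text{ for all }k,\qquad \frac1b\sum_{k=1}^b\mathbb E_{M_k}[Y\mid \mathrm{do}(\pi)]\le\varepsilon\ \text{ for all mixed }\pi .$$
*Hence $\nu(\mathcal B)=1$. If CLOSE fails, one can take $b=1$. If in addition $\mathcal B=\mathcal B_E$, the expert itself earns at least $1-\varepsilon$.*

By Lem. 1, an identifiable closure is incompatible with (b). The criterion therefore says exactly that *the closure exists and is identifiable*. When it fails, no algorithm can guarantee even a fixed positive fraction of the benchmark's value.

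The difficulty in (b) is that the non-identifiable variables may reach $Y$ only through actions. In (1) with $Z$ latent, the reward learns about $W$ from $X_2$, and the imitator is free to misreport it. The proof uses each hidden variable found by Alg. 1 as a secret key. The benchmark can then carry encrypted messages to $Y$, while the imitator cannot alter them undetected or read them in time to exploit them.

### 2.2 Meeting a Benchmark via Inverse Reinforcement Learning

Thm. 1 shows that optimizing over all identifiable scopes, as Ruan et al. (2023) propose, simultaneously meets every benchmark with $\nu(\mathcal B)<1$. For a given benchmark, the closure replaces their enumeration of scopes. It also suffices when the reward is only partly known.

**Proposition 1.** *Let $\mathcal B$ satisfy the criterion with closure $\mathcal S$, and let $\mathscr F$ be a set of SCMs that differ only in the reward mechanism. Then*
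$$\inf_{\pi\sim\mathcal S}\sup_{M\in\mathscr F}\big(\mathbb E_M[Y]-\mathbb E_M[Y\mid \mathrm{do}(\pi)]\big)\le\inf_{\sigma\sim\mathcal B}\sup_{M\in\mathscr F}\big(\mathbb E_M[Y]-\mathbb E_M[Y\mid \mathrm{do}(\sigma)]\big).$$
*The problem on the left is determined by the data of the members of $\mathscr F$.*

The inequality follows from Lem. 1, and the last claim from Thm. 1(a). For $\mathbb W=\{\emptyset\}$, the left side is the canonical equation of causal IRL.

## 3 IMITATING WHENEVER IMITATION IS POSSIBLE

We now return to the expert. For $\mathcal B_E$, the identification part of the criterion holds automatically.

**Theorem 2.** *The following are equivalent: (i) a π-backdoor admissible scope exists; (ii) CLOSE does not fail on $\mathcal B_E$; (iii) $\nu(\mathcal B_E)=0$.*

In these diagrams, IRL strictly outperforms every expert that uses its own inputs suboptimally. In all other diagrams some experts cannot be matched, and the most one can ask is to match those that can.

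Call $M$ *feasible* if $v_M(\mathcal S^*)\ge\mathbb E_M[Y]$. Call an algorithm *complete in* $\mathcal G$ if its output earns at least $\mathbb E_M[Y]$ in every feasible $M$ with positive $P(O)$. CLOSE never fails on $\mathcal S^*$, because $PA_j^*\cap H_i=\emptyset$ for $j\le i$. Write $\mathcal S^\circ$ for the closure of $\mathcal S^*$.

**Theorem 3.**

1. *Without reward knowledge, that is, with $Y$ summed out of the data, a complete algorithm exists if and only if a π-backdoor admissible scope exists.*
2. *With reward knowledge, a complete algorithm exists if and only if a π-backdoor admissible scope exists or $\mathcal S^\circ$ is identifiable.*

*In each negative case, for every $\varepsilon>0$ and every randomized algorithm, there is a feasible model in which the expert earns at least $1-\varepsilon$ and the algorithm earns at most $\varepsilon$.*

Thus reward knowledge enlarges the class of solvable diagrams by exactly those in which $\mathcal S^\circ$ is identifiable.

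## 4 EXAMPLES

Consider (1) with $X_1\prec Z\prec W\prec X_2\prec S$ and $\mathbb W=\{\emptyset\}$. The imitator sees all earlier observed nodes. The benchmark has $B_1=\emptyset$ and $B_2=\{W\}$. The arrow $X_2\leftrightarrow Y$ rules out a π-backdoor in every case below.

**Recorded distance.** If $Z$ is observed, the closure has $Z_2=\{Z\}$ and $D=\{Z,S,Y\}$. The three singleton c-components are derivable, so $\nu(\mathcal B)=0$. Here $\mathcal S^\circ$ is the same scope. A complete algorithm therefore exists with reward knowledge, but not without it.

**Latent distance.** If $Z$ is latent, then $W$ enters $N$, giving $Z_2=\{X_1,W\}$ and $D=\{W,S,Y\}$. The derivation of the c-component $\{W,Y\}$ stops at $\{X_1,W,Y\}$, so $\nu(\mathcal B)=1$. Again $\mathcal S^\circ$ is the same scope, so no complete algorithm exists.

**An additional sensor.** Keep $Z$ observed, and add an observed $W'\prec X_2$ with $X_1\to W'$ and $X_1\leftrightarrow W'\leftrightarrow Y$. The closure of $\mathcal B$ is unchanged and still identifiable. For $\mathcal S^*$, the c-component $\{W',Y\}$ is not derivable. We can thus guarantee the benchmark's value, although we cannot compute that value and cannot guarantee the value of the expert or of the optimal policy.

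## 5 CONCLUSION

A benchmark can be guaranteed precisely when its closure exists and is identifiable, and causal IRL then meets it. Otherwise the worst-case gap is as large as possible.

These results concern an imitator with perfect recall and a single unrestricted reward mechanism. They are worst-case statements about a diagram, so partial identification can still help for particular distributions. The domains in Thm. 1(b) grow as $\varepsilon\to0$. Some growth is unavoidable, since uniform play over $d$ action sequences earns a $1/d$ fraction of any benchmark.

## A PROOFS

### A.1 The closure

Let $N_i$ be the set $N$ at the end of stage $i$, with $N_{n+1}=\{Y\}$. Put $A_i=An(N_{i+1})_{\mathcal G_i}$. Stage $i$ adds only nodes of $A_i$, so $An(N)_{\mathcal G_i}=A_i$ throughout that stage. Since $\mathcal G_{i-1}$ is a subgraph of $\mathcal G_i$, we have $A_{i-1}\subseteq A_i$.

**Lemma 2.** *If stage $i$ is completed, every chance node of $A_i$ later than $X_i$ lies in $N_i$. Consequently, a node added at a stage $i<n$ precedes $X_{i+1}$.*

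*Proof.* Take the latest counterexample $V$. In $\mathcal G_i$ it has a child in $A_i$. That child is a chance node, since actions after $X_i$ have no parents, and so it lies in $N_i$. Then $V\in Pa(N_i)\cap H_i$, and the loop would have added $V$. For the second claim, a node added at stage $i$ lies in $A_{i+1}\setminus N_{i+1}$. □

*Proof of Lemma 1.* Fix $i$, and form $\mathcal G^{(i)}$ from $\mathcal G_n$. It is $\mathcal G_i$ with arrows from $Z_j$ to $X_j$ added for $j>i$. Since $Z_j\subseteq Pa(N_i)\subseteq A_i$ for $j\ge i$, the set $A_i$ is ancestral in $\mathcal G^{(i)}$ and contains $Z_i$. If $X_i\notin A_i$, it is not an ancestor of $Y$.

Otherwise, restrict $\mathcal G^{(i)}$ to $A_i$ and delete the arrows out of $X_i$. Put
$$E=Pa(N_i)\setminus(PA_i^*\cup\{X_i\}).$$
This set contains $Y$, and consists of nodes of $H_i$ and actions after $X_i$. There are three kinds of family.

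- The family of a node of $N_i$ lies in $E\cup Z_i$.
- An action after $X_i$ has a child in $N_i$ by Lem. 2, and its parents lie in $Pa(N_i)$. So its family lies in $E\cup Z_i$.
- Any other node is no later than $X_i$, by Lem. 2. Its family contains no later action. It also misses $Pa(N_i)\cap H_i$, because the loop ended. So it misses $E$.

In the moral graph, therefore, $Z_i$ separates $E$ from $X_i$. This gives the required d-separation (Lauritzen et al., 1990).

The rest is the cloning argument of Kumor et al. (2021), which applies to any admissible scope. For $i=n,\dots,1$, replace $\sigma_i$ by $\pi_i(x_i\mid z_i)=P(x_i\mid z_i,\mathrm{do}(\sigma))$, defined arbitrarily on contexts of probability zero. If $X_i$ is not an ancestor of $Y$ at that point, the value is unchanged. Otherwise, backdoor adjustment shows that the value both before and after the replacement is
$$\sum_{x_i,z_i}P(x_i,z_i\mid \mathrm{do}(\sigma))\ \mathbb E[Y\mid z_i,\mathrm{do}(\sigma_{<i},x_i,\pi_{>i})].$$
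The rules $\pi_i$ do not involve the reward mechanism. □

### A.2 Sending reports to the reward

Run Alg. 1 until it returns or fails. List $N$ in order of insertion as $V_0=Y,V_1,\dots,V_m$. Let $t_l$ be the stage at which $V_l$ was added, with $t_0=n$. Then $t_0\ge t_1\ge\dots\ge t_m$.

**Definition 3.** An *$r$-audited environment* consists of:

- finite domains for all nodes except $Y$, and mechanisms for the chance nodes among them;
- *reports* $R_0,\dots,R_r$, where $R_l$ is a finite-valued function of the parents and private noise of $V_l$;
- a reward $\phi(R_0,\dots,R_r)\in\{0,1\}$.

Mechanisms and benchmark policies do not take reports as inputs. A *player* chooses each $X_j$ from its private coins, the values of $PA_j^*$, and the reports $R_l$ with $t_l<j$.

By Lem. 2, those reports are produced before $X_j$. A 0-audited environment is an SCM lacking only the expert's rules, and its players are the mixed policies.

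**Lemma 3.** *Let $\mathcal E$ be $r$-audited with $1\le r\le m$, and let $q$ be a prime at least the number of values of $R_r$. There is an $(r-1)$-audited environment $\mathcal E'$ with these properties.*

*(a) Every benchmark policy in $\mathcal E$ has a counterpart in $\mathcal E'$ with the same value.*

*(b) Every player in $\mathcal E'$ has a counterpart in $\mathcal E$ whose value is smaller by at most $1/q$. This counterpart does not depend on the mechanisms of $\mathcal E$.*

*Proof.* Put $i=t_r$. When $V_r$ was added, there were indices $l,l'<r$, a node $K\in Pa(V_r)\cap Pa(V_l)\cap H_i$, and a directed path in $\mathcal G_i$ from $V_r$ to $V_{l'}$. Note that $K\ne Y$, and that every action on the path has index at most $i$.

Regard $R_r$ as an element of $\mathbb F_q$, and append coordinates to the nodes as follows.

- $K$ draws a uniform key $(\alpha,\beta,\gamma)\in\mathbb F_q^3$.
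- $V_r$ outputs the pair $e=R_r+\gamma$ and $s=\alpha e+\beta$.
- Each interior node of the path gets a coordinate in $\mathbb F_q^2$. A chance node copies its predecessor's pair. At an action, the pair is part of the decision.

Append the key to $R_l$. Append to $R_{l'}$ the pair $(\tilde e,\tilde s)$ that arrives at $V_{l'}$. The new reward is
$$\phi'=\mathbb 1\{\tilde s=\alpha\tilde e+\beta\}\cdot\phi(R_0,\dots,R_{r-1},\tilde e-\gamma),$$
where $\phi$ is taken to be 0 outside its domain.

(a) The predecessor of an action $X_j$ on the path lies in $B_j$. The benchmark can therefore copy the pair, and then $\phi'=\phi$.

(b) Fix a player in $\mathcal E'$. Let $\omega$ consist of its coins and the noise of $\mathcal E$. At steps $j\le i$ it sees neither $K$ nor any report, since $K\in H_i$ and $t_0,\dots,t_{r-1}\ge i$.

By Lem. 2, every action preceding $V_r$ has index at most $i$. Hence $R_r$ is a function of $\omega$ alone. For fixed $\omega$, the map $(\alpha,\beta,\gamma)\mapsto(\alpha,e,s)$ is a bijection. So $(\alpha,e,s)$ is uniform and independent of $\omega$.

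A player in $\mathcal E$ can now simulate the given player exactly. It draws $(\alpha,e,s)$ itself and tracks the appended coordinates. It needs the key only at steps $j>i$. At those steps it sees $R_r$, and computes $\beta=s-\alpha e$ and $\gamma=e-R_r$. This simulation uses no knowledge of the mechanisms.

The actions up to $X_i$ are functions of $(\omega,e,s)$, and therefore so is $(\tilde e,\tilde s)$. If $\tilde e=e$, then $\phi'\le\phi$. If $\tilde e\ne e$, then $\phi'=1$ requires $\tilde s-s=\alpha(\tilde e-e)$. Given $(\omega,e,s)$, this has probability $1/q$. Hence $\mathbb E\phi'\le\mathbb E\phi+1/q$. □

### A.3 A bias that the data do not reveal

**Lemma 4.** *If $C$ is derivable from $A$ and $C\subseteq A'\subseteq A$, then $C$ is derivable from $A'$.*

*Proof.* Induct on the length of the derivation. If its first step deletes a sink, delete that node from $A'$ if it is present. If its first step passes to a c-component, pass to the c-component of $A'$ containing $C$. In both cases the result lies between $C$ and the next set of the derivation. □

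**Lemma 5.** *Let $C\subseteq O^+$ be nonempty and $\leftrightarrow$-connected. Give the nodes of $O^+$ values $\pm1$, and let $\chi$ be the product of the sinks of $C$. Let $g(A)=1$ if $C$ is derivable from $A$, and $g(A)=0$ otherwise. For all sufficiently small $\delta\ge0$, there is a model $M^\delta$ on $\mathcal G$ with*
$$Q[A]=2^{-|A|}\big(1+\delta\,g(A)\,\chi\big)\qquad\text{for every }A\subseteq O^+. \tag{3}$$

*Proof.* Put $\mu(F)=\sum_{A\subseteq F}(-1)^{|F\setminus A|}g(A)$, so that $g(A)=\sum_{F\subseteq A}\mu(F)$. Call $F$ *active* if $\mu(F)\neq0$. An active set contains $C$.

Suppose $F\supseteq C$, and let $V\in F\setminus C$ be a sink of $F$ or lie in a different c-component of $F$ from $C$. By Lem. 4 and the definition of derivability, $g(A)=g(A\cup\{V\})$ for all $A\subseteq F\setminus\{V\}$. The terms of $\mu(F)$ then cancel in pairs. So every active set is connected, and all its sinks are sinks of $C$.

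For each active $F$, choose a $\leftrightarrow$-spanning tree and put a fair sign on each edge, independently over all edges and all $F$. Let each node of $F$ other than the sinks of $C$ select one child in $F$. For $V\in F$, let $w_{F,V}$ be the product of the signs on the tree edges at $V$ and the values of the nodes that selected $V$. Then
$$\prod_{V\in F}v\,w_{F,V}=\chi,$$
because every edge sign and every selecting node occurs twice. The corresponding product over a nonempty proper subset of $F$ has mean zero, because some edge sign occurs once.

Choose numbers $\lambda_{F,V}$ of modulus $|\delta\mu(F)|^{1/|F|}$ with $\prod_{V\in F}\lambda_{F,V}=\delta\mu(F)$. Let $V$ take the value $v$ with probability
$$\tfrac12\Big(1+v\sum_{\text{active }F\ni V}\lambda_{F,V}\,w_{F,V}\Big).$$
For small $\delta$ this is a valid mechanism. It can be realized on $\mathcal G$: latent common ancestors draw the edge signs, and latent nodes relay signs and parent values.

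To compute $Q[A]$, multiply these probabilities over $V\in A$, expand, and average over the signs. A term survives only if each active set is used by all of its nodes or by none. All active sets contain $C$, so at most one is used. Hence $2^{|A|}Q[A]=1+\delta\chi\sum_{F\subseteq A}\mu(F)$, which is (3). □

In $M^0$, the nodes of $O^+$ are independent fair signs drawn from private noise.

### A.4 Proof of Theorem 1

Alg. 1 adds each node at most once. By Lem. 4, derivability can be tested greedily, taking any step that shrinks the current set and retains $C$. So the criterion is decidable in polynomial time.

**Part (a).** The data determine $Q[C]$ for each c-component $C$ of $D$, and hence $Q[D]$. Every $Z_i$ lies in $Pa(N)\subseteq A_0$, so $A_0$ remains ancestral under a policy $\pi$ of the closure. Therefore
$$\mathbb E[Y\mid \mathrm{do}(\pi)]=\sum y\,Q[D]\prod_{X_i\in A_0}\pi_i(x_i\mid z_i),$$
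where the sum is over the values of $A_0\cap O^+$. The closure is thus identifiable, and by Lem. 1 its best policy earns at least $v_M(\mathcal B)$. This gives $\nu(\mathcal B)\le0$, and a constant reward gives equality.

**Part (b).** We first build $m$-audited environments, and then turn them into SCMs.

*Case 1: CLOSE fails at stage $i$.* There is an action $X_j$ with $j\le i$, a node $K\in B_j\cap Pa(V_l)\cap H_i$ for some $l$, and a directed path in $\mathcal G_i$ from $X_j$ to some $V_{l'}$.

Let $K$ be uniform on $q_0$ symbols. The action $X_j$ and the interior nodes of the path each carry one symbol, and chance nodes copy it. All other nodes are constant. Node $V_l$ reports $K$, and $V_{l'}$ reports the symbol that arrives. The reward is 1 when the two agree.

The benchmark earns 1 by copying. A player sees neither $K$ nor any report through step $i$, and no later action lies on the path. So every player earns $1/q_0$.

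*Case 2: CLOSE succeeds, but a c-component $C$ of $D$ is derivable from no $O^+\setminus W$.*

We claim that some action $X\in A_0$ precedes the last node of $C$. Otherwise $An(C)_{\mathcal G_0}$ contains no action, so it equals $An(C)_{\mathcal G}$. Its intersection with $O^+$ is then an ancestral subset of $O^+$ that lies in $D$ and has $C$ as a c-component. Any ancestral subset can be reached by deleting sinks. So $C$ would be derivable from $O^+$, contradicting $\emptyset\in\mathbb W$.

Fix a small $\delta>0$ in Lem. 5. For $k=1,\dots,b$, let $\mathcal E_k$ consist of $b$ independent blocks, each holding $c$ independent copies of a model. Block $k$ uses $M^\delta$, and the other blocks use $M^0$. Call all these coordinates *basic*. The basic signs of $Y$ are placed in $R_0$.

The action $X$ additionally announces a block. The announcement, and the basic signs of the sinks of $C$, are copied along directed paths of $\mathcal G_0$ to nodes of $N$, which report them. These paths exist because their sources lie in $A_0$, and their interiors contain only chance nodes. The reward is 1 when the average of $\chi$ over the announced block exceeds $\delta/2$.

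In $\mathcal E_k$, the benchmark can play constants and announce $k$. In block $k$, each copy of $D$ then has law $Q[D]$. Since $g(D)=1$, (3) gives $\mathbb E\chi=\delta$. By Hoeffding's inequality, the benchmark earns at least $1-\exp(-c\delta^2/8)$.

Now fix a player, and let $T$ be the set of observed chance nodes preceding $X$. Its view at $X$, reports included, is determined by its coins and the basic signs of $T$. Since $C\not\subseteq T$, (3) shows that these signs are uniform for all values of the earlier actions. For fixed coins, the probability of a history is this uniform kernel evaluated at the actions chosen along that history. So the announcement has the same law in every $\mathcal E_k$, and on average over $k$ it is correct with probability $1/b$.

Suppose the announcement is wrong. The last node of $C$ is a sink of $C$ and comes after $X$. In the announced block its signs are fresh fair coins, so the $c$ values of $\chi$ are independent and fair. The player's average value is therefore at most $1/b+\exp(-c\delta^2/8)$.

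*Passing to SCMs.* In either case, apply Lem. 3 for $r=m,\dots,1$, making the same choices for every $k$. The benchmark keeps its value. Since the counterpart of a player does not depend on $k$, the bound on a player's average value grows by at most the sum of the $m$ terms $1/q$.

Next we supply the expert's rules. On basic coordinates they are the mechanisms of Lem. 5, and on other coordinates they are constant. In Case 1 with $\mathcal B=\mathcal B_E$, the expert instead follows the winning benchmark policy.

Finally, let each observed node, independently with probability $\eta$, replace its non-basic coordinates by uniform values. At an action, this noise is part of the expert's rule. Every value changes by at most $|O|\eta$. The observed basic signs are uniform because $g(O^+)=0$, so $P(O)$ is now positive. In Case 1 there are no basic coordinates.

It remains to compare the data in Case 2. Basic mechanisms read only basic coordinates. Non-basic mechanisms, including the final reward test, do not depend on $k$, and the only basic coordinates they read are signs of $O^+$. Before the basic signs of $Y$ are summed out, $Q[O^+\setminus W]$ is therefore the product of a basic factor and a factor independent of $k$. The basic factor is uniform by (3), since $g(O^+\setminus W)=0$. So the data agree.

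The reward mechanism can also be made independent of $k$. If $Y$ has a latent parent, let that parent carry the constant $k$. If it has none, then $\{Y\}$ is a c-component of $O^+$, so $C\ne\{Y\}$ and no active set contains $Y$. Its basic signs are then fair in every model.

Taking $q_0$, $b$, $c$ and the primes large, and $\eta$ small, proves (b). □

### A.5 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* For $\mathcal B_E$ we have $\mathcal G_n=\mathcal G$, so Lem. 1 gives (ii)⇒(i). Under (i), cloning matches the expert in every model, so Thm. 1(b) excludes failure. This gives (i)⇒(ii). Thm. 1 also gives (iii)⇒(ii).

For (ii)⇒(iii), put $T_i=(A_i\cap O^+)\setminus\{X_{i+1},\dots,X_n\}$. Then $T_0=D$, and $T_n$ is ancestral in $O^+$. Let $C$ be a c-component of $D$. It suffices to show by induction that $C$ is derivable from each $T_i$.

The set $T_{i-1}$ is ancestral in $T_i\setminus\{X_i\}$, so $C$ is derivable from the latter. Let $F$ be the c-component of $T_i$ containing $C$. By Lem. 4, $C$ is derivable from $F\setminus\{X_i\}$. We are done unless $X_i\in F$ and $X_i$ has a child in $F$.

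Such a child lies in $N_i$, by Lem. 2. Now suppose $U\in N_i$ and $U\leftrightarrow V$ with $V\in T_i$. The latent nodes on the connecting paths lie in $A_i\cap H_i$. The loop condition forces them into $N_i$ one after another. It then forces $V\in N_i$, because the run does not fail. Hence $F\subseteq N_i$. This contradicts $X_i\in F$, since $N_i$ contains no action. □

*Proof of Theorem 3.* Cloning on an admissible scope matches the expert using only $P(O)$. If $\mathcal S^\circ$ is identifiable, the data determine its best policy, which earns $v_M(\mathcal S^*)$ by Lem. 1. This proves sufficiency.

For necessity, suppose no admissible scope exists. By Thms. 1 and 2, there is a model $M_*$ in which every mixed policy earns at most $\varepsilon$ and the expert earns at least $1-\varepsilon$. Multiply its reward by an independent Bernoulli$(1-\varepsilon)$ coin, so that the expert's value lies in $[1-2\varepsilon,1-\varepsilon]$. Some action is an ancestor of $Y$, so some action $X$ has a directed path to $Y$ through chance nodes.

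We next choose models $M_1,\dots,M_b$ with positive $P(O)$ that give the algorithm identical input. We require $v_{M_k}(\mathcal S^*)\ge1-\varepsilon/3$, and that every mixed policy has average value at most $\varepsilon/3$.

- For part 2, $\mathcal S^\circ$ is not identifiable, so Thm. 1(b) applied to $\mathcal S^*$ supplies them.
- For part 1, let $X$ send a number in $\{1,\dots,b\}$ along its path, and let $M_k$ reward the number $k$. Take $b$ large, and add slight noise for positivity. Only the reward mechanism depends on $k$.

Run $M_*$ and $M_k$ independently on product domains. Let $X$ also send a selector to $Y$, which decides which of the two rewards is paid. The expert selects $M_*$. Add noise to the selector coordinates so that $P(O)$ is positive and the intended selector arrives with probability at least $1-\varepsilon/3$.

The expert earns between $1-3\varepsilon$ and $1-2\varepsilon/3$. A policy that selects $M_k$ and plays optimally there earns at least $1-2\varepsilon/3$. So every product model is feasible.

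The algorithm's input does not depend on $k$, so it outputs the same mixed policy in every product model. This policy induces a mixed policy on each factor, by simulating the other factor and the selector. The policy induced on $M_k$ does not depend on $k$. By a union bound, the algorithm's average value is at most $\varepsilon+\varepsilon/3$, and so its value is at most this for some $k$. Rescaling $\varepsilon$ finishes the proof. □

## B RELATED WORK AND CONTRIBUTIONS

**Causal imitation.** Necessity and sufficiency of the sequential π-backdoor for matching every expert are due to Kumor et al. (2021). The implication (i)⇒(iii) of Thm. 2 also follows from their cloning theorem together with Theorem 1 of Ruan et al. (2023). Later work treats partial identification in Markov decision processes (Ruan et al., 2024) and scalable algorithms (Tagor et al., 2026). Bareinboim et al. (2026) give a recent account of the area.

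**Influence diagrams.** Alg. 1 is related to the removal of non-requisite observations (Nilsson & Lauritzen, 2000). Van Merwijk et al. (2022) prove that removal complete for value of information in soluble diagrams, and Carey et al. (2024) obtain partial results beyond them. These works concern an agent that knows the model. Their index-function construction, which forces a decision to relay a value, is the closest precursor of Lem. 3. Our proof uses the one-time pad and the standard one-time authentication code (Gilbert et al., 1974).

**Identification.** Dawid & Didelez (2008) and Tian (2008) give conditions for identifying the values of conditional plans. Complete identification from arbitrary experiments is due to Lee et al. (2019) and Kivva et al. (2022), and we do not claim that consequence of Lem. 5 as new. The lemma superposes parity constructions in the style of Shpitser & Pearl (2006) near the uniform distribution, a base point also used by Evans (2018). Its role here is to fix every interventional distribution at once, so that the imitator cannot discover the model by experimenting within an episode.

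**Contributions.** To our knowledge, the criterion and zero–one law for arbitrary benchmarks (Thm. 1), the resulting completeness of causal IRL, and the characterization of complete imitation (Thm. 3) are new.
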